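# A Short Proof of the Regret Bound for Multiplayer Combinatorial Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

The main theorem of *Multiplayer Combinatorial Bandits Under Information Asymmetry* (Anonymous, n.d.) bounds the regret of a cyclic elimination algorithm by $12M^{3/2}\sqrt{T\log T}+M$, for $M$ players and $T$ rounds. We prove this theorem, for the same algorithm, from one inequality per round and one deterministic sum. The played action is charged the part of each confidence interval above the true mean, and the optimal action the part below it, so no interval is paid for twice. This removes the separate analyses of the two actions, the summation over random pull counts, and the Cauchy–Schwarz step. The argument lowers the leading constant to 8 and also covers reward asymmetry. An example shows that the order $M^{3/2}\sqrt{T\log T}$ is exact for this algorithm.

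**Keywords:** combinatorial bandits, multiplayer bandits, information asymmetry, successive elimination, regret bounds.

## 1 Introduction

In a stochastic bandit problem, a learner has to estimate unknown mean rewards while collecting them. Successive elimination (Even-Dar et al., 2006) does this by sampling the candidates in turn and discarding those whose confidence intervals fall too low. Its analysis is short because all surviving candidates have been sampled about equally often.

In combinatorial bandits an action is a set of arms. Actions overlap, so the sample counts can be very uneven. Anonymous (n.d.), henceforth MCB, studies a multiplayer version in which each player controls one arm and communication is forbidden. Its main result, Theorem 4, concerns an algorithm that cycles through the players and eliminates joint actions.

The proof in MCB splits the regret into two confidence sums. The sum for the played actions is regrouped by arm, reindexed by pull count, and bounded using Cauchy–Schwarz and the total number of pulls. The sum for the optimal action needs a second argument, based on the cyclic schedule. This suggests a question: *can one estimate replace both, with no loss in the theorem?* It can, provided that the two actions share the cost of each interval.

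**Our Contribution** There are three results, of which the first is the main one.

**(1) A short proof at full strength:** Theorem 3 implies MCB's Theorem 4 with its stated constants, for every number of players, horizon and feasible set. The whole proof is in Appendix A.1. Its only outside input is the subGaussian tail bound.

**(2) The same proof in other settings:** The argument also gives MCB's Theorem 5 on reward asymmetry, and it extends to players with several arms.

**(3) No loss in order:** A noiseless example shows that finer accounting of pull counts cannot improve the worst-case order for this algorithm.

## 2 Related Works

**Successive Elimination** We use the classical outline: define a good event, keep the optimum alive, and bound the gap of a survivor. See Even-Dar et al. (2006) and Slivkins (2019, Chapter 1). Indexing the good event by sample number is also standard and appears in the latter.

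**Combinatorial Bandits** The linear reward model is that of Gai et al. (2012). The closest analysis we know outside MCB is Wen (2025, Appendix D), which uses a common lower bound on the sample counts of all arms in surviving actions. Kim et al. (2025) use common count bounds within epochs. We use the same idea. Those results concern other algorithms, as do the elimination bounds of Wen et al. (2025), and do not imply MCB's theorem.

A common count bound is not enough by itself. Combined with the usual rule that a gap is at most the sum of two interval lengths, it gives the constant 16, which exceeds the required 12. Inequality (2) below halves this constant. That inequality is related to the familiar cancellation of shared arms in the analysis of UCB by Kveton et al. (2015).

**Cooperative Multiplayer Bandits** The asymmetric feedback models come from Chang et al. (2022). Announcing an elimination by a visible deviation is due to Chang and Lu (2023). Algorithms 1 and 2 below are MCB's, and we know of no earlier analysis of them other than MCB's own.

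## 3 Preliminaries

**Problem Structure** Player $m\in[M]$ either pulls arm $m$ or abstains. We identify a joint action with the set $A\subseteq[M]$ of pulled arms. Successive pulls of arm $m$ reveal successive terms of an i.i.d. 1-subGaussian sequence with mean $\mu_m$. For any vector $v$, write $v(A)=\sum_{m\in A}v_m$.

The players know a nonempty family $\mathcal F$ of feasible actions. A feasible action earns the sum of its arms' rewards, and any other action earns zero. Fix a maximizer $A^*$ of $\mu(A)$ over $\mathcal F$, and put
$$\Delta_A=\mu(A^*)-\mu(A),\qquad \Delta_{\max}=\max_{A\in\mathcal F}\Delta_A.$$

**Information Asymmetry** We consider two feedback models.

- **Problem A.** Actions are hidden. All players see the same rewards from the pulled arms.
- **Problem B.** Actions are public. Each player sees a private, independent sample from each pulled arm.

**Coordination Mechanism** The players agree on an ordering of $\mathcal F$ and form the cyclic lists $S_m=\{A\in\mathcal F:m\in A\}$. Eliminating an action deletes it from every list. A feasible action not yet eliminated is a *survivor*. The arms take *turns* in the order $1,\dots,M$, and one pass through them is a *cycle*.

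**Regret** The regret $R_T$ is $T\mu(A^*)$ minus the expected total reward. When the played actions $A_t$ are feasible, $R_T=\mathbb E\sum_{t=1}^T\Delta_{A_t}$. Logarithms are natural.

**Remark 1 (Conventions of MCB)** MCB describes Problem A in terms of a common total reward, but its algorithm (line 12) and its proof use the reward of each pulled arm, as we do. Its proof also assumes that a round costs at most 1. Some such normalization is necessary, since the first round can cost $\Delta_{\max}$. For Problem A we need only the weaker condition $\Delta_{\max}\le M$, which allows arbitrary means in $[0,1]$.

## 4 The 0–1 Problem

### 4.1 Problem A: Information Asymmetry in Actions

At the start of a round, let $n_m$ be the number of samples of arm $m$ and $\widehat\mu_m$ their average. Set
$$L_m=\widehat\mu_m-\sqrt{\frac{4\log T}{n_m}},\qquad U_m=\widehat\mu_m+\sqrt{\frac{4\log T}{n_m}},\tag{1}$$
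with $L_m=-\infty$ and $U_m=+\infty$ if $n_m=0$. An action $A$ is *dominated* in this round if $U(A)<L(B)$ for some $B\in\mathcal F$.

Let $G$ be the event that $L_m\le\mu_m\le U_m$ for every arm in every round.

**Lemma 2** $\mathbb P(G^c)\le 2M/T$.

---

**Algorithm 1** `mCombinatorialUCB-A` (MCB)

In round $t=1,\dots,T$ it is the turn of the arm $m\equiv t\pmod M$.

1. Move along $S_m$, starting after the action chosen at its previous turn. Eliminate each dominated action encountered, and let $A_t$ be the first undominated one.
2. Play $A_t$ and update the intervals of its arms.

---

All players apply the same deterministic rule to the same data, so they agree on $A_t$.

MCB does not say what happens when $S_m$ runs out. In that case we let the players take an undominated survivor by any agreed rule, or any agreed feasible action if there is none. The proof applies equally if empty lists are skipped, since the other turns then only come sooner.

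**Theorem 3** *For all $M,T\ge1$, every feasible set and every ordering, Algorithm 1 has regret*
$$R_T\le 8M^{3/2}\sqrt{T\log T}+\Delta_{\max}\min\{T,3M\}.$$
*In particular, if $\Delta_{\max}\le M$, then*
$$R_T\le 12M^{3/2}\sqrt{T\log T}+M.$$

Appendix A.1 proves the lemma and the theorem. The idea is that the played action and the optimal action are both survivors, so each of their arms has been pulled in every completed cycle. The played action can escape domination only through overestimates of its own arms and underestimates of the optimal arms. These errors lie on opposite sides of the true means, so together they cost at most one interval per arm.

The proof ignores every sample that an arm receives outside its own turns. In the worst case this costs only a constant factor.

**Proposition 4** *Let $M\ge3$, and let $T$ be a positive multiple of $M^2$ with $T\ge M^3\log T$. There is an instance, with every action's reward in $[0,1]$, on which Algorithm 1 has regret*
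$$R_T=\Bigl(1-\frac1M\Bigr)\Bigl(1-\frac2M\Bigr)M^{3/2}\sqrt{T\log T}$$
*under every ordering.*

The instance is given in Appendix A.2.

### 4.2 Problem B: Information Asymmetry in Rewards

Each player now computes (1) from private samples. The players may disagree about domination, so they keep their lists identical by signaling.

---

**Algorithm 2** `mCombinatorialUCB-B` (MCB)

Start with the turn of arm 1. In each round, the *proposal* is the next member of the current list $S_m$.

1. Every player for whom the proposal is dominated reverses their prescribed decision to pull or abstain.
2. If anyone deviated, all players eliminate the proposal, ignore the rewards, and stay at the same turn.
3. Otherwise the proposal has been played. Everyone updates their intervals, and the turn advances.

---

If $S_m$ is empty, the proposal is the first survivor in the ordering. If no survivor remains, the players use a fixed feasible action until the end. Let $D$ be the largest expected one-round regret of any joint action, feasible or not.

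**Theorem 5** *Algorithm 2 has regret*
$$R_T\le 8M^{3/2}\sqrt{T\log T}+D\bigl(|\mathcal F|+\min\{T,3M^2\}\bigr).$$
*Under MCB's normalization $D\le1$, this is at most $|\mathcal F|+12M^{3/2}\sqrt{T\log T}+M^2$.*

Once the signaling rounds are set aside, the argument for Theorem 3 applies to any one player's intervals. Appendix A.3 gives the details.

## 5 The Joint Arm Problem

Suppose each player may pull one of $K$ private arms or abstain. A joint action is then a set of at most $M$ out of $KM$ arms. Run Algorithms 1 and 2 with one list for each of these $KM$ arms. A player signals by making any choice other than the prescribed one.

**Corollary 6** *In this setting the regret is at most $16\sqrt K\,M^{3/2}\sqrt{T\log T}$ plus*

- *$\Delta_{\max}\min\{T,3KM\}$ in Problem A;*
- *$D\bigl(|\mathcal F|+\min\{T,3KM^2\}\bigr)$ in Problem B.*

The proof is in Appendix B. MCB's Theorems 10 and 11 have $K^2$ in place of $\sqrt K$. They concern algorithms with two levels of elimination, which we do not analyze. Corollary 6 treats the same problems with a single level.

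## 6 Conclusions and Future Work

MCB's main theorem follows from charging each confidence interval once per round and summing over cycles. MCB asks whether the factor $M^{3/2}$ is tight, and Proposition 4 shows that it is for Algorithm 1. It is not tight for Problem A itself. With arm rewards in $[0,1]$, the players can all simulate the CombUCB1 algorithm, whose leading regret term is $O(M\sqrt{T\log T})$ (Kveton et al., 2015). Our argument needs common lists of survivors, so it does not address MCB's Problem C, where both actions and rewards are private.

## References

Anonymous (n.d.). Multiplayer combinatorial bandits under information asymmetry. Manuscript.

W. Chang, M. Jafarnia-Jahromi, and R. Jain (2022). Online learning for cooperative multi-player multi-armed bandits. *IEEE Conference on Decision and Control*.

W. Chang and Y. Lu (2023). Optimal cooperative multiplayer learning bandits with noisy rewards and no communication. arXiv:2311.06210.

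E. Even-Dar, S. Mannor, and Y. Mansour (2006). Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. *Journal of Machine Learning Research* 7.

Y. Gai, B. Krishnamachari, and R. Jain (2012). Combinatorial network optimization with unknown variables: Multi-armed bandits with linear rewards and individual observations. *IEEE/ACM Transactions on Networking* 20(5).

J. Kim, M. Vojnović, and M. Oh (2025). Oracle-efficient combinatorial semi-bandits. arXiv:2510.21431.

B. Kveton, Z. Wen, A. Ashkan, and C. Szepesvári (2015). Tight regret bounds for stochastic combinatorial semi-bandits. *AISTATS*. arXiv:1410.0949.

T. Lattimore and C. Szepesvári (2020). *Bandit Algorithms*. Cambridge University Press.

A. Slivkins (2019). Introduction to multi-armed bandits. *Foundations and Trends in Machine Learning* 12(1–2). arXiv:1904.07272.

Y. Wen (2025). Adversarial combinatorial semi-bandits with graph feedback. *ICML*. arXiv:2502.18826.

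Y. Wen, Y. Han, and Z. Zhou (2025). Optimal arm elimination algorithms for combinatorial bandits. arXiv:2510.23992.

## A Proofs for the 0–1 Problem

### A.1 The Main Theorem

**Proof of Lemma 2:** The average of $n$ i.i.d. 1-subGaussian variables differs from their mean by more than $x$ with probability at most $2e^{-nx^2/2}$ (Lattimore and Szepesvári, 2020, Corollary 5.5). For $x=\sqrt{4\log T/n}$ this is $2/T^2$. Apply it to the first $n$ terms of the reward sequence of arm $m$, and sum over the $MT$ pairs $(m,n)$ with $n\le T$. $\square$

**Proof of Theorem 3:** Suppose $G$ holds. Then $L(B)\le\mu(B)\le\mu(A^*)\le U(A^*)$ for every feasible $B$, so $A^*$ is never dominated. Hence in every round both $A^*$ and $A_t$ are undominated survivors.

Consider a round with $k=\lfloor(t-1)/M\rfloor\ge1$. If $m\in A_t\cup A^*$, then $S_m$ is still nonempty, so arm $m$ was pulled at each of its earlier turns and $n_m\ge k$. Therefore
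$$
\begin{aligned}
\Delta_{A_t}
&\le\sum_{m\in A_t}(U_m-\mu_m)+\sum_{m\in A^*}(\mu_m-L_m)\\
&\le\sum_{m\in A_t\cup A^*}(U_m-L_m)
\;\le\;4M\sqrt{\frac{\log T}{k}}.
\end{aligned}\tag{2}
$$
The first inequality is $L(A^*)\le U(A_t)$ rearranged. The second extends two sums of nonnegative terms to $A_t\cup A^*$.

Each value of $k$ occurs in at most $M$ rounds, and $\sum_{1\le k\le x}k^{-1/2}\le2\sqrt x$. So these rounds cost at most
$$M\sum_{1\le k\le T/M}4M\sqrt{\frac{\log T}{k}}\le 8M^{3/2}\sqrt{T\log T}.\tag{3}$$

The rounds not yet covered are the first $M$, or all rounds if $G$ fails. Their expected number is at most $M+T\,\mathbb P(G^c)\le3M$, and also at most $T$. Each costs at most $\Delta_{\max}$, which proves the first bound.

The second bound is immediate for $T=1$. For $T\ge2$ it follows from $\min\{T,3M\}\le\sqrt{3MT}\le4\sqrt{MT\log T}$. $\square$

### A.2 Tightness for Algorithm 1

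**Proof of Proposition 4:** Let $\mathcal F$ consist of $[M]$ and all two-element sets. Give every arm the constant reward $\delta=\sqrt{M\log T/T}$, which is at most $1/M$.

First run the algorithm with elimination switched off. Each list has $M$ members and receives $T/M$ turns, so an action $A$ is played $|A|T/M^2$ times. Each arm is therefore pulled
$$\bigl(M+2(M-1)\bigr)T/M^2<3T/M$$
times. Its confidence radius always exceeds $\delta$, so $L_m<0<U_m$ throughout. No action is ever dominated, and this run is therefore the true run.

The optimal action $[M]$ is played $T/M$ times, and every other round costs $(M-2)\delta$. Thus $R_T=(T-T/M)(M-2)\delta$, as claimed. $\square$

### A.3 Problem B

**Proof of Theorem 5:** Let $G$ now require that every player's intervals contain the means. By Lemma 2 and a union bound over players, $\mathbb P(G^c)\le2M^2/T$. Each signaling round eliminates a new action, so these rounds cost at most $D|\mathcal F|$.

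Delete the signaling rounds and renumber the rest. On $G$, nobody signals against $A^*$. Each remaining round then completes one turn, plays a survivor that is undominated for player 1, and pulls the arm whose turn it is unless that arm's list is empty. Hence (2) and (3) hold with player 1's intervals.

The expected number of rounds still uncovered is at most $M+2M^2\le3M^2$, and also at most $T$. Each costs at most $D$, which proves the first bound. The second is immediate for $T=1$. For $T\ge2$ it follows from $\min\{T,3M^2\}\le M\sqrt{3T}\le4M\sqrt{T\log T}$. $\square$

## B Proof for the Joint Arm Problem

**Proof of Corollary 6:** Put $N=KM$. Follow Appendices A.1 and A.3 with cycles of $N$ turns and $k=\lfloor(t-1)/N\rfloor$. Since $|A_t\cup A^*|\le2M$, the last bound in (2) becomes $8M\sqrt{\log T/k}$, and (3) becomes
$$N\sum_{1\le k\le T/N}8M\sqrt{\frac{\log T}{k}}\le16M\sqrt{NT\log T}.$$

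The good event fails with probability at most $2N/T$ in Problem A and $2MN/T$ in Problem B. The first cycle and the failure event thus account for at most $\min\{T,3N\}$ and $\min\{T,3MN\}$ rounds in expectation, respectively. Problem B also has at most $|\mathcal F|$ signaling rounds. Charging each of these rounds $\Delta_{\max}$ in Problem A and $D$ in Problem B gives the result. $\square$
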